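# Filter or Repaint: What Decontaminating Dataset Distillation Does with Mislabeled Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Decontaminating Dataset Distillation (DeDD) handles label noise by matching a synthetic set to a corrected class prototype. The correction gives every mislabeled image of a class the same positive weight as every correct one, yet the distilled images look clean. We ask what becomes of the mislabeled images. In a high-dimensional model where an image is a class template plus an individual detail, we characterize the global minimizers of the DeDD loss for random ReLU and Fourier encoders. While the budget does not exceed the number of correct images, DeDD acts as an oracle *filter*: it returns near-copies of distinct, correctly labeled images. Past that budget, for sufficiently similar classes, it *repaints* mislabeled images, keeping their details and replacing their templates. With an unlimited budget, the mislabeled images disappear if and only if an explicit class similarity is at most $\kappa^+\kappa^-$, the product of the two mixture proportions that DeDD estimates. Heavier noise can therefore remove images that lighter noise preserves.

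## 1 Introduction

Dataset distillation (Wang et al., 2018) replaces a training set by a synthetic one. Distribution matching (Zhao & Bilen, 2023) does this by aligning class means under random encoders. To cope with wrong labels, DeDD (Anonymous, 2027) subtracts from each observed class mean a multiple of the mean of the remaining data. With the right multiple, the resulting prototype and the gradient of the loss are unbiased.

These guarantees describe the loss, but they leave open which images minimize it. DeDD is presented as an alternative to sample selection, and its Figure 2(c) shows distilled images that all belong to the right class. However, the subtraction cancels the wrong classes only on average. Whatever is unique to one mislabeled image stays in the target with full weight. Is that image discarded, or does it survive in a form that no longer looks mislabeled?

In this paper, we show that both outcomes occur. We separate the part of the loss that sees class templates from a much smaller part that sees individual images. The first forces the clean template onto the synthetic set. The second decides whose details the set carries, and we solve it in three regimes. We make the following contributions:

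- *Filtering*: For every growing budget up to the number of correct images, the distilled set is asymptotically a subset of them (Theorem 1).
- *Repainting*: For larger budgets up to the observed class size, and sufficiently similar classes, the remaining places go to repainted mislabeled images (Theorem 2).
- *A sharp threshold*: With an unlimited budget, filtering occurs exactly when the class similarity is at most $\kappa^+\kappa^-$. For Fourier encoders we also find the limiting weight of every image (Theorem 3).

To our knowledge, these are the first results that identify the minimizers of a noise-corrected distillation objective. Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2 Preliminaries

This section recalls the DeDD objective and then specifies the encoders and the data.

### 2.1 Decontaminating Dataset Distillation

The DeDD matching loss separates over classes, so we fix one class $c$ out of $K$. Let $I$ index the $n$ images with observed label $c$, and let $n'$ be the number of other images. Image $x_i$ has true class $y_i$. We split $I$ into its correct part $I_c=\{i\in I:y_i=c\}$ and its mislabeled part $I_M$.

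The noise is described by $\alpha=p(y=c\mid\tilde y=c)$ and $\beta=p(y\ne c\mid\tilde y\ne c)$, where $\alpha,\beta<1$ and $\alpha+\beta>1$. DeDD estimates
$$\kappa^+=\frac{1-\alpha}{\beta},\qquad \kappa^-=\frac{1-\beta}{\alpha}.$$
Given an estimate $\hat\kappa$ of $\kappa^+$, its loss for a synthetic set $\mathcal S=(s_1,\dots,s_m)$ is
$$\mathcal L(\mathcal S)=\mathbb E_\vartheta\Big\|\frac1m\sum_j\psi_\vartheta(s_j)-\sum_i\omega_i\psi_\vartheta(x_i)\Big\|^2,\qquad 
\omega_i=\begin{cases}\dfrac1{(1-\hat\kappa)n},&i\in I,\\[2mm] \dfrac{-\hat\kappa}{(1-\hat\kappa)n'},&i\notin I.\end{cases}\tag{1}$$
This is the class-$c$ term of Eq. (9) in Anonymous (2027). We write $A=1/(1-\kappa^+)$.

### 2.2 Encoders and Data

Real and synthetic images lie on the unit sphere of $\mathbb R^d$. Synthetic images are otherwise unconstrained.

**Assumption 1 (Encoder).** We have $\mathbb E_\vartheta\langle\psi_\vartheta(x),\psi_\vartheta(x')\rangle=f(\langle x,x'\rangle)$, where $f(t)=\sum_{p\ge0}a_pt^p$ satisfies $a_p\ge0$, $a_1,a_3>0$, $f'(1)<\infty$ and $\inf_{(-1,1)}f''>0$.

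Let $f_1(t)=(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$ be the ReLU kernel (Cho & Saul, 2009), for which $f_1''(t)=1/(\pi\sqrt{1-t^2})$. Assumption 1 covers the following encoders:

- One ReLU layer of any width with Gaussian weights and biases, where $f(t)\propto f_1(\frac{t+b}{1+b})$ with $b>0$.
- Infinitely wide fully connected ReLU networks with at least two hidden layers, where $f$ is an iterate of $f_1$.
- Random Fourier features of the Gaussian kernel (Rahimi & Recht, 2007), where $f(t)=e^{\nu(t-1)}$.

**Assumption 2 (Data).** As $n\to\infty$, the following hold.

(a) Each image is $x_i=u_{y_i}+rz_i$. The *templates* $u_1,\dots,u_K$ span a space $\mathcal U$ and have a fixed Gram matrix, with $\|u_y\|^2=\theta\in(0,1)$ and $r^2=1-\theta$. Their overlaps $t_y=\langle u_c,u_y\rangle$ satisfy $0\le t_y<\theta$ for $y\neq c$.

(b) The *details* $z_i$ are unit vectors orthogonal to $\mathcal U$. The matrix $Z$ with these columns satisfies $\|Z^\top Z-\mathrm{Id}\|_{\rm op}\to0$.

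(c) True class $y$ makes up a fraction $\pi_y+O(n^{-1/2})$ of $I$ and a fraction $\pi'_y+O(n^{-1/2})$ of its complement. Here $\pi_c=\alpha$, $\pi'_c=1-\beta$, and $\pi_y=\kappa^+\pi'_y>0$ for $y\ne c$. Moreover, $n=O(n')$ and $\hat\kappa=\kappa^++O(n^{-1/2})$.

Part (b) holds in probability for independent uniform details when $d/(n+n')\to\infty$. The relation between $\pi$ and $\pi'$ is DeDD's own noise model. It gives
$$\sum_{i:\,y_i=y}\omega_i=\mathbf 1\{y=c\}+O(n^{-1/2}),\qquad \max_i|\omega_i|=O(1/n),\qquad\sum_i\omega_i^2=O(1/n).\tag{2}$$

**Definition 1 (Optimal Set).** A sequence of synthetic sets of sizes $m=m(n)\to\infty$ is *optimal* if $\mathcal L(\mathcal S)$ is within $o(1/n)$ of the minimum over sets of size $m$. In particular, global minimizers are optimal.

**Definition 2 (Repainting).** The *repainting* of $x_i$ is $x_i^\circ=u_c+rz_i$. For a map $\iota:\{1,\dots,m\}\to I$, we write $\mathcal S\approx x^\circ_\iota$ if
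$$\frac1m\sum_j\|s_j-x^\circ_{\iota(j)}\|^2\to0.$$
We write $m_i=|\iota^{-1}(i)|$ for the multiplicity of image $i$.

A correct image is its own repainting. The repainting of a mislabeled image stays a fixed distance away from every training image.

## 3 Methodology

We first isolate the part of the kernel that recognizes an individual image. We then reduce the loss to an energy on details and describe its minimizers.

### 3.1 Template–Detail Decomposition

Consider two images with templates $u_c$ and $u_y$ whose details have inner product $t$. Removing the constant and linear terms from their kernel value leaves
$$h_y(t)=f(t_y+r^2t)-f(t_y)-r^2f'(t_y)\,t=\sum_{p\ge2}\gamma_{y,p}t^p,\qquad\gamma_{y,p}=\frac{r^{2p}f^{(p)}(t_y)}{p!}.$$
Set $H=h_c(1)$, and define the *similarity* of class $y$ to class $c$ as
$$g_y=h_y(1)/H.$$
It measures how well the encoder recognizes a detail after its template has been changed. For Fourier features, $h_y=g_yh_c$ and $g_y=e^{-\nu\|u_c-u_y\|^2/2}$.

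**Lemma 1 (Detail Kernel).** *Let $\sigma=\frac12r^4\inf f''$ and $\delta=a_3r^6$. For every class $y$ and all $|t|\le1$,*
$$\sigma t^2\le h_y(t)\le g_yHt^2-\delta t^2(1-t).\tag{3}$$
*For $y\neq c$, we have $0<g_y<1$ and $2H(1-g_y)\le f'(1)\|u_c-u_y\|^2$.*

### 3.2 Reduction to a Detail Energy

The first proposition says that optimal sets carry the clean template at every budget. We write $\Pi_V$ for the orthogonal projection onto $V$.

**Proposition 1 (Class Purity).** *Every optimal $\mathcal S$ satisfies $\mathcal L(\mathcal S)=O(1/m+1/n)$. For any subspaces $V\supseteq\mathcal U$ of bounded dimension,*
$$\frac1m\sum_j\|\Pi_Vs_j-u_c\|^2\to0.$$

To describe the details, let $e_i$ be the columns of $E=Z(Z^\top Z)^{-1/2}$. They are orthonormal, and $\|Z-E\|_{\rm op}\to0$. For unit vectors $\xi_1,\dots,\xi_m$, define
$$\mathcal E(\xi)=\frac n{m^2}\sum_{j,l}h_c(\langle\xi_j,\xi_l\rangle)-\frac{2A}m\sum_j\sum_{i\in I}h_{y_i}(\langle\xi_j,e_i\rangle).$$

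**Proposition 2 (Reduction).** *Let $\liminf m/n>0$ and let $\mathcal S$ be optimal. There are unit vectors $\xi_j$, in a Euclidean space containing $\mathbb R^d$, with $\sum_j\|s_j-u_c-r\xi_j\|^2=o(m)$ and*
$$\mathcal E(\xi)\le\mathcal E(e_\iota)+o(1)=H\sum_{i\in I}\Big(\frac{n\,m_i^2}{m^2}-\frac{2Ag_{y_i}m_i}{m}\Big)+o(1)\tag{4}$$
*for every sequence of maps $\iota$ with $\max_im_i=O(m/n)$. Here $e_\iota=(e_{\iota(j)})_{j\le m}$.*

### 3.3 Theoretical Analysis

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Oracle Filtering).** *If $m\le|I_c|$, then every optimal $\mathcal S$ satisfies $\mathcal S\approx x^\circ_\iota$ for an injective map $\iota$ into $I_c$.*

*Remark 1.* The budget may grow arbitrarily slowly. Although (1) weights all images of $I$ equally, its minimizers approach the output of a two-stage procedure that deletes exactly the mislabeled images and then subsamples.

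**Theorem 2 (Repainting).** *Let $|I_c|<m\le n$, and suppose that*
$$2H(1-g_y)<\min\{(1-\kappa^+)\sigma,\ \delta\}\quad\text{for every }y.\tag{5}$$
*Then every optimal $\mathcal S$ satisfies $\mathcal S\approx x^\circ_\iota$ for an injective map $\iota$ whose image consists of $m$ indices of $I$ with the largest values of $g_{y_i}$.*

*Remark 2.* The set thus consists of all correct images and $m-|I_c|$ repainted ones, taken from the most similar classes first. By Lemma 1, condition (5) holds whenever the templates are close enough, for example when $\theta$ is small. At $m=n$, all but $o(n)$ mislabeled images can be recovered with vanishing error as $s_j-u_c+u_{y_i}$, although the distilled set is class-pure.

We next remove the budget constraint. The share of synthetic detail that comes from mislabeled images is
$$\mathrm{Leak}(\mathcal S)=\frac1{r^2m}\sum_j\sum_{i\in I_M}\langle s_j,z_i\rangle^2.$$
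Let $g_{\max}=\max_{y\ne c}g_y$. Define a level $\lambda$ and weights $q^*_y$ by
$$\sum_y\pi_y(g_y-\lambda)_+=1-\kappa^+,\qquad q_y^*=A(g_y-\lambda)_+.\tag{6}$$
Since $\alpha(1-\kappa^+\kappa^-)=1-\kappa^+$, there is a unique solution $\lambda\in[\kappa^+\kappa^-,1)$. If $g_{\max}\le\kappa^+\kappa^-$, then $\lambda=\kappa^+\kappa^-$ and $q^*_y=\mathbf 1\{y=c\}/\alpha$. Otherwise $\lambda<g_{\max}$.

**Theorem 3 (Sharp Threshold).** *Let $m/n\to\infty$ and let $\mathcal S$ be optimal. Then*
$$\mathrm{Leak}(\mathcal S)\to0\quad\Longleftrightarrow\quad g_{\max}\le\kappa^+\kappa^-=\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$
*More precisely:*

(a) ***(Exact weights)*** *Suppose that $g_{\max}\le\kappa^+\kappa^-$, or that $f(t)=e^{\nu(t-1)}$. Then $\mathcal S\approx x^\circ_\iota$ for a map with $\sum_{i\in I}|m_i/m-q^*_{y_i}/n|\to0$. Consequently, $\mathrm{Leak}(\mathcal S)\to\sum_{y\ne c}\pi_yq_y^*$.*

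(b) ***(Leakage)*** *If $g_{\max}>\kappa^+\kappa^-$, then for every encoder satisfying Assumption 1,*
$$\liminf\mathrm{Leak}(\mathcal S)\ge\frac12\sum_{y:\,g_y=g_{\max}}\pi_yq^*_y>0.$$

**Corollary 1 (Repainted Fraction).** *In Theorem 3, suppose that $g_y=g$ for all $y\neq c$. For Fourier features, the fraction of the distilled set made of repainted mislabeled images tends to*
$$(1-\alpha)\,\frac{(g-\kappa^+\kappa^-)_+}{1-\kappa^+\kappa^-}.\tag{7}$$
*For every other encoder satisfying Assumption 1, $\liminf\mathrm{Leak}(\mathcal S)$ is at least half of (7).*

*Remark 3.* The threshold comes from a surplus of weight. The correct images have total weight $1/(1-\kappa^+\kappa^-)$ in the target, whereas a synthetic set has mass one. Copying them therefore leaves a fraction $\kappa^+\kappa^-$ of each unmatched. A repainted image recovers a fraction $g_y$ of its original, so it is worth including when $g_y>\kappa^+\kappa^-$.

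## 4 Examples

This section evaluates the formulas at specific noise levels. The numbers are values in our model, not measurements on images.

**Benchmark Noise Levels.** Under the bucket procedure of Anonymous (2027), the threshold is $(1-\alpha)^2/(\alpha(K-2+\alpha))$. It is small at the simulated noise levels of that paper's main experiments.

| $K$ | $\alpha$ | Threshold $\kappa^+\kappa^-$ | Fraction (7) at $g=1/2$ |
|---|---|---|---|
| 10 | 0.6 | 0.031 | 19% |
| 100 | 0.6 | 0.0027 | 20% |
| 200 | 0.7 | 0.00065 | 15% |

**Dependence on the Noise Rate.** Take two classes, symmetric noise and Fourier features with $g=1/4$. At 20% noise, repainted images make up 4% of the unlimited-budget set. At every noise rate in $[1/3,1/2)$, they make up none of it.

## 5 Conclusion

We showed that the DeDD objective selects samples implicitly, and that it can also keep mislabeled images by overwriting their class. Class purity of a distilled set therefore does not show that those images were removed.

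Our results concern near-global minimizers for nearly orthogonal details. They do not cover convolutional encoders, the auxiliary margin loss, or the outcome of a finite run of gradient descent. Budgets with $n<m=O(n)$ remain open, as does the range of Theorem 2 when (5) fails.

## References

A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

Anonymous. DeDD: Decontaminating dataset distillation under label noise. Under review at ICLR, 2027.

N. Carlini, V. Feldman, and M. Nasr. No free lunch in "Privacy for free: How does dataset condensation help privacy". Preprint, 2022.

N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

K. Chen et al. Robust trajectory distillation: Hybrid reweighting meets teacher-inspired targets. arXiv:2606.29837, 2026a.

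Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. Oates. Stationary MMD points. *ICML*, 2026b.

L. Cheng et al. Dataset distillers are good label denoisers in the wild. arXiv:2411.11924, 2024.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.

N. Gligić and A. Farahi. Robust-by-design distributional learning from contaminated samples. arXiv:2610.40884, 2026.

D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

N. Loo, R. Hasani, M. Lechner, A. Amini, and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

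H. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.

T. Wang, J.-Y. Zhu, A. Torralba, and A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

B. Zhao and H. Bilen. Dataset condensation with distribution matching. *WACV*, 2023.

## A Proofs

Constants $C$ do not depend on $n$, $m$ or $d$. We abbreviate $g_i=g_{y_i}$ for image indices $i$.

### A.1 Proof of Lemma 1

The series for $h_y$ converges absolutely on $[-1,1]$, because $t_y\ge0$ and $t_y+r^2\le1$. Its coefficients are nonnegative, and $\gamma_{y,3}\ge\delta$. Taylor's theorem gives the lower bound in (3). The upper bound follows from
$$h_y(1)t^2-h_y(t)=\sum_{p\ge3}\gamma_{y,p}(t^2-t^p)\ge\delta t^2(1-t).$$
Every $\gamma_{y,p}$ is nondecreasing in $t_y$. The coefficient $\gamma_{y,2}$ is positive and, since $a_3>0$, strictly increasing. Hence $0<g_y<1$ for $y\ne c$. Finally, $f$ and $f'$ are increasing on $[0,1]$, so
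$$H-h_y(1)\le f(1)-f(t_y+r^2)\le f'(1)(\theta-t_y)=\tfrac12f'(1)\|u_c-u_y\|^2.\qquad\square$$

### A.2 Auxiliary Estimates

**Splitting by Degree.** Fix a proper subspace $V\supseteq\mathcal U$. Write a unit vector as $x=v+\rho(v)\xi$, where $v\in V$, $\rho(v)=\sqrt{1-\|v\|^2}$, and $\xi\in V^\perp$ is a unit vector. The binomial theorem gives
$$f(\langle x,x'\rangle)=\sum_{p\ge0}k_p(v,v')\langle\xi,\xi'\rangle^p,\qquad k_p(v,v')=\sum_{q\ge p}a_q\binom qp\langle v,v'\rangle^{q-p}\big(\rho(v)\rho(v')\big)^p.$$
Each $k_p$ is positive semidefinite, and we let $\Phi_p$ be a feature map for it. We may then compute (1) with the feature map $\bigoplus_p\Phi_p(v)\otimes\xi^{\otimes p}$. Let $D_p(\mathcal S)$ be the degree-$p$ component of the mean feature of $\mathcal S$. Note that $k_p(u_c,u_y)=\gamma_{y,p}$ for $p\ge2$.

The terms of degree at least two sum to
$$h(x,x')=f(\langle x,x'\rangle)-f(\langle v,v'\rangle)-f'(\langle v,v'\rangle)\big(\langle x,x'\rangle-\langle v,v'\rangle\big),$$
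which is nonnegative because $f$ is convex.

Taking $\xi=\xi'$ shows that $\sum_p\|\Phi_p(v)\|^2=f(1)$ and that
$$\sum_p\|\Phi_p(v)-\Phi_p(u_y)\|^2\le f'(1)\big(\|v-u_y\|^2+(\rho(v)-r)^2\big)\le C\|v-u_y\|^2.\tag{8}$$
By Cauchy–Schwarz,
$$\sum_p|k_p(v,v')-k_p(u_c,u_y)|\le C(\|v-u_c\|+\|v'-u_y\|).\tag{9}$$

For vectors $B_j$ in a Hilbert space and a matrix $\Xi$ with columns $\xi_j$, we will also use
$$\Big\|\sum_jB_j\otimes\xi_j\Big\|^2\le\|\Xi\|^2_{\rm op}\sum_j\|B_j\|^2.\tag{10}$$
This is the inequality $\|B\Xi^\top\|_{\rm HS}\le\|B\|_{\rm HS}\|\Xi\|_{\rm op}$.

**Lemma 2 (Replacement).** *Let $\Xi,\Xi'$ have unit columns and squared operator norms at most $\Lambda$, and suppose that $\varepsilon=\max_j\|\xi_j-\xi'_j\|\to0$. Let each $v_j'$ be a template. For any real weights $w_j$,*
$$\sum_{p\ge2}\Big\|\sum_jw_j\big(\Phi_p(v_j)\otimes\xi_j^{\otimes p}-\Phi_p(v'_j)\otimes\xi_j'^{\otimes p}\big)\Big\|^2\le C\Lambda\sum_jw_j^2\big(\|v_j-v_j'\|^2+o(1)\big).$$

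*Proof.* First replace $v_j$ by $v_j'$, using (8) and (10). Then telescope $\xi_j^{\otimes p}-\xi_j'^{\otimes p}$ into $p$ terms. Each has one factor $\xi_j-\xi_j'$ and, since $p\ge2$, another factor $\xi_j$ or $\xi_j'$ to which (10) applies. Alternatively, (10) applies to the two tensor powers separately. The remaining squared error is therefore at most
$$\Lambda\sum_jw_j^2\sum_p\min(p\varepsilon,2)^2\|\Phi_p(v'_j)\|^2.$$
For each of the $K$ templates, the inner sum tends to zero by dominated convergence. $\square$

**Overlaps and Loads.** For unit vectors $\xi_1,\dots,\xi_m$ and $i\in I$, put
$$\tau_{ji}=\langle\xi_j,e_i\rangle,\qquad\ell_i=\sum_j\tau_{ji}^2,\qquad b_i=(\ell_i-1)_+,\qquad R=\sum_{j,i}\tau_{ji}^2(1-\tau_{ji}).$$
Sums of these quantities run over $i\in I$. We have $R\ge0$ and $\sum_i\ell_i\le m$.

**Lemma 3 (Rounding).** *We always have*
$$\sum_ib_i^2\le\sum_{j\ne l}\langle\xi_j,\xi_l\rangle^2,\qquad\sum_ib_i\le\sum_ib_i^2+2R.\tag{11}$$
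*If $R=o(m)$ and $\sum_i\ell_i=m-o(m)$, then some map $\iota$ into $I$ satisfies $\sum_j\|\xi_j-e_{\iota(j)}\|^2=o(m)$ and $\sum_i|\ell_i-m_i|=o(m)$.*

*Proof.* The function $\varphi(t)=(t-1)_+^2$ is convex and nonnegative, and $\ell_i=e_i^\top\Xi\Xi^\top e_i$. Jensen's inequality gives
$$\sum_i\varphi(\ell_i)\le\operatorname{tr}\varphi(\Xi\Xi^\top)=\operatorname{tr}\varphi(\Xi^\top\Xi)\le\|\Xi^\top\Xi-\mathrm{Id}\|_{\rm F}^2.$$
This is the first inequality.

For the second, only indices with $0<b_i<1$ need attention. Let $X$ be a sum of independent Bernoulli variables with means $\tau_{ji}^2$, so that $\mathbb EX=1+b_i$. Since $X$ is an integer, $\mathbb E(X-1)(X-2)\ge0$. Hence
$$b_i(1-b_i)\le\operatorname{Var}X=\sum_j\tau_{ji}^2(1-\tau_{ji}^2)\le2\sum_j\tau_{ji}^2(1-\tau_{ji}).$$

For the last claim, let $\iota(j)$ maximize $\tau_{ji}$ over $i\in I$. Then
$$\sum_j(\tau_{j\iota(j)})_+\ge\sum_{j,i}\tau_{ji}^3=\sum_i\ell_i-R=m-o(m).$$
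Both conclusions follow by summing over $j$ the bounds
$$\|\xi_j-e_{\iota(j)}\|^2\le4\big(1-(\tau_{j\iota(j)})_+\big),\qquad\sum_i\big|\tau_{ji}^2-\mathbf 1\{i=\iota(j)\}\big|\le2\|\xi_j-e_{\iota(j)}\|^2.\qquad\square$$

### A.3 Proof of Proposition 1

Split along $\mathcal U$. By (2) and (10), the degree-zero part of the target is $\Phi_0(u_c)+O(n^{-1/2})$, and its part of positive degree has norm $O(n^{-1/2})$.

Consider the set $(x^\circ_{\iota(j)})_j$ for a map with all $m_i\le\lceil m/n\rceil$. Its degree-zero part is $\Phi_0(u_c)$. By (10), its part of positive degree has squared norm $O(\lceil m/n\rceil/m)$. Optimality therefore gives $\mathcal L(\mathcal S)=O(1/m+1/n)$.

Next, $\mathcal L(\mathcal S)=\sum_pa_p\|\frac1m\sum_js_j^{\otimes p}-\sum_i\omega_ix_i^{\otimes p}\|^2$, with $a_1,a_2>0$ and $\sum_i\omega_i=1$. Also
$$\|\Pi_Vx-u_c\|^2=\langle\Pi_V,xx^\top\rangle-2\langle u_c,x\rangle+\theta,$$
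and $\|\Pi_V\|_{\rm F}$ is bounded. It follows that
$$\frac1m\sum_j\|\Pi_Vs_j-u_c\|^2=\sum_i\omega_i\big(\|u_{y_i}-u_c\|^2+r^2\|\Pi_Vz_i\|^2\big)+O\big(\sqrt{\mathcal L(\mathcal S)}\big).$$
The right side tends to zero by (2) and the bound $\sum_i\|\Pi_Vz_i\|^2\le\dim V\cdot\|Z\|_{\rm op}^2$. $\square$

**Trimmed Details.** We record a consequence. Split an optimal set as $s_j=v_j+\rho(v_j)\xi_j$ along such a space $V$. Choose $\varepsilon_n\to0$ so slowly that $J=\{j:\|v_j-u_c\|\le\varepsilon_n\}$ has $m-o(m)$ elements. For $j\notin J$, redefine the $\xi_j$ to be orthonormal vectors in additional dimensions. Then
$$\sum_j\|s_j-u_c-r\xi_j\|^2=o(m),\qquad\sum_{j,l}h_c(\langle\xi_j,\xi_l\rangle)\le(1+o(1))\,m^2\|D_{\ge2}(\mathcal S)\|^2+o(m).\tag{12}$$
The first statement is immediate. For the second, (9) and (3) give $h(s_j,s_l)\ge(1-C\varepsilon_n)h_c(\langle\xi_j,\xi_l\rangle)$ for $j,l\in J$. All other values $h(s_j,s_l)$ are nonnegative, and the new vectors contribute only $o(m)$ diagonal terms.

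### A.4 Proof of Proposition 2

*Step 1 (Orthogonalizing the data).* Let $\mathcal L'$ be the loss with each $x_i$ replaced by $x_i'=u_{y_i}+re_i$. Split along $\mathcal U$. The target is unchanged in degree zero. It moves by $o(n^{-1/2})$ in degree one, by (10) applied to $Z-E$. It moves by $o(n^{-1/2})$ in higher degrees, by Lemma 2. Hence $\mathcal L'=\mathcal L+o(1/n)$ on any sets where either loss is $O(1/n)$.

*Step 2 (Removing the linear term).* Group the images by their true class and by membership in $I$. Each of the $2K$ groups $G$ has at least $n/C$ elements. Let $\bar e_G$ be the mean of the $e_i$ over $G$. From now on, split along $V=\mathcal U+\operatorname{span}\{\bar e_G\}$.

For $i\in G$, the image $x_i'$ has $V$-component $u_{y_i}+r\bar e_G$ and unit detail $(e_i-\bar e_G)/\sqrt{1-1/|G|}$. Within a group, the weights and $V$-components are constant and the details sum to zero. The target therefore has no component of degree one. By Lemma 2, its part of degree at least two is within $o(n^{-1/2})$ of
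$$T=\bigoplus_{p\ge2}\sum_i\omega_i\Phi_p(u_{y_i})\otimes e_i^{\otimes p},\qquad\|T\|=O(n^{-1/2}).$$

*Step 3 (Lower bound).* Let $v_j=\Pi_Vs_j$, and let $\xi_j$ be the trimmed details. The degree-zero part $\mathcal L_0$ of $\mathcal L'(\mathcal S)$ depends only on the $v_j$. Since $\mathcal L'(\mathcal S)=O(1/n)$, we have $\mathcal L_0=O(1/n)$, $\|D_{\ge2}(\mathcal S)\|^2=O(1/n)$, and
$$\mathcal L'(\mathcal S)\ge\mathcal L_0+\|D_{\ge2}(\mathcal S)-T\|^2-o(1/n).$$
By (9), (2) and Bessel's inequality,
$$n\langle D_{\ge2}(\mathcal S),T\rangle=\frac nm\sum_j\sum_i\omega_ih_{y_i}(\langle\xi_j,e_i\rangle)+o(1).$$
Indeed, each $j\in J$ contributes an error $O(\varepsilon_n/m)$, and each other $j$ contributes $O(1/m)$.

The terms with $i\notin I$ are nonpositive, and $n\omega_i\to A$ on $I$. Combining this with (12) gives
$$\mathcal L'(\mathcal S)\ge\mathcal L_0+\|T\|^2+\frac{\mathcal E(\xi)-o(1)}n.\tag{13}$$

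*Step 4 (A competitor).* Given $\iota$, put
$$\bar e=\frac1m\sum_je_{\iota(j)},\qquad\eta_j=\Pi_{V^\perp}(e_{\iota(j)}-\bar e),\qquad\xi'_j=\eta_j/\|\eta_j\|.$$
We have $\|\bar e\|^2\le\max_im_i/m=O(1/n)$, and $\Pi_Ve_i=\bar e_G$ for $i\in G$. Hence $\|\eta_j-e_{\iota(j)}\|=O(n^{-1/2})$ uniformly in $j$. Centering and projection do not increase operator norms, so the matrices with columns $\eta_j$ and $\xi_j'$ have squared operator norm $O(m/n)$. Since $\sum_j\eta_j=0$,
$$\Big\|\frac1m\sum_j\xi'_j\Big\|=\Big\|\frac1m\sum_j(\|\eta_j\|^{-1}-1)\eta_j\Big\|=O(1/n).$$

Let $\mathcal S'=(v_j+\rho(v_j)\xi'_j)_j$. It has the same degree-zero loss $\mathcal L_0$ as $\mathcal S$. The last display, together with (8), (10) and Proposition 1, gives $\|D_1(\mathcal S')\|=o(n^{-1/2})$. By Lemma 2, $D_{\ge2}(\mathcal S')$ is within $o(n^{-1/2})$ of
$$\bigoplus_{p\ge2}\Phi_p(u_c)\otimes\frac1m\sum_je_{\iota(j)}^{\otimes p},$$
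which has norm $O(n^{-1/2})$. Therefore
$$\mathcal L'(\mathcal S')=\mathcal L_0+\|T\|^2+\frac{\mathcal E(e_\iota)+o(1)}n=O(1/n).$$
By Step 1 and optimality, $\mathcal L'(\mathcal S)\le\mathcal L'(\mathcal S')+o(1/n)$. Comparison with (13) proves (4). $\square$

### A.5 Proof of Theorems 1 and 2

Let $I^*\subseteq I$ consist of $m$ indices with the largest $g_i$. Put
$$g_*=\min_{i\in I^*}g_i,\qquad\Delta=\sum_{i\in I^*}g_i-\sum_{i\in I}g_i\ell_i.$$
In Theorem 1 we have $g_*=1$. We will show that the trimmed details satisfy
$$\sum_ib_i^2=o(m),\qquad R=o(m),\qquad m-\sum_i\ell_i=o(m),\qquad\Delta\le o(m).\tag{14}$$
By passing to subsequences, it suffices to treat $\liminf m/n>0$ and $m=o(n)$ separately. The second case occurs only in Theorem 1.

*Step 1 (Proportional budgets).* Apply Proposition 2 with $\iota$ a bijection onto $I^*$, and multiply (4) by $m/(2A)$. Using (3), the first inequality of (11), and $m\le n$, we obtain
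$$\frac{\sigma}{2A}\sum_ib_i^2+\delta R+H\Delta\le o(m).\tag{15}$$
In particular, $\Delta\le o(m)$. On the other hand,
$$\begin{aligned}\Delta&=g_*\Big(m-\sum_i\ell_i\Big)+\sum_{i\in I^*}(g_i-g_*)(1-\ell_i)+\sum_{i\in I\setminus I^*}(g_*-g_i)\ell_i\\&\ge g_*\Big(m-\sum_i\ell_i\Big)-(1-g_*)\sum_ib_i.\end{aligned}$$
Insert this bound and the second inequality of (11) into (15):
$$\Big(\frac\sigma{2A}-H(1-g_*)\Big)\sum_ib_i^2+\big(\delta-2H(1-g_*)\big)R+Hg_*\Big(m-\sum_i\ell_i\Big)\le o(m).$$
All three coefficients are bounded below by positive constants, either because $g_*=1$ or by (5). This proves (14).

*Step 2 (Small budgets: the details are nearly orthonormal).* Let $m=o(n)$ and split along $\mathcal U$. Compare $\mathcal S$ with the images $u_c+r\xi'_j$, where the $\xi_j'$ form a centered regular simplex of unit vectors in $\mathcal U^\perp$. This set has $D_1=0$ and
$$\|D_{\ge2}\|^2=\frac Hm+\Big(1-\frac1m\Big)h_c\Big(\frac{-1}{m-1}\Big)=\frac{H+o(1)}m.$$
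The bounds on the target in Appendix A.3 give $\mathcal L(\mathcal S)\le(H+o(1))/m$, and hence $\|D_{\ge2}(\mathcal S)\|^2\le(H+o(1))/m$. The diagonal terms in (12) already sum to $mH$. By (3),
$$\sum_{j\ne l}\langle\xi_j,\xi_l\rangle^2=o(m).\tag{16}$$
Lemma 3 now gives $\sum_ib_i^2=o(m)$.

*Step 3 (Small budgets: rotating onto correct images).* Let $\Xi_J$ have columns $\xi_j$ for $j\in J$. Its polar decomposition gives a matrix $Y$ with orthonormal columns such that
$$\|\Xi_J-Y\|_{\rm F}^2\le\|\Xi_J^\top\Xi_J-\mathrm{Id}\|_{\rm F}^2=o(m),$$
by (16). Let $E_J$ have as columns $|J|$ distinct vectors $e_i$ with $i\in I_c$. Put
$$W=\mathcal U+\operatorname{span}\Big\{\sum_{i:\,y_i=y}\omega_iz_i:\ y=1,\dots,K\Big\}.$$
The vectors $w$ for which both $Yw$ and $E_Jw$ lie in $W^\perp$ form a subspace of codimension at most $4K$. On it, $Yw\mapsto E_Jw$ is an isometry between subspaces of $W^\perp$. Extend it to an orthogonal map $Q$ of $\mathbb R^d$ that fixes $W$ pointwise. Then $QY-E_J$ has rank at most $4K$ and operator norm at most 2, so
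$$\|Q\Xi_J-E_J\|_{\rm F}^2=o(m).\tag{17}$$

Replacing $\mathcal S$ by $Q\mathcal S$ preserves all inner products within the set. By the choice of $W$, it also preserves the inner products with the target in degrees zero and one. Thus the following identity is exact:
$$\mathcal L(Q\mathcal S)-\mathcal L(\mathcal S)=\frac2n\big(\Gamma(\mathcal S)-\Gamma(Q\mathcal S)\big),\qquad\Gamma(\mathcal S):=\frac nm\sum_j\sum_i\omega_ih(s_j,x_i).$$
Optimality gives $\Gamma(\mathcal S)\ge\Gamma(Q\mathcal S)-o(1)$.

Let $\Psi(\xi)=n\sum_i\omega_ih_{y_i}(\langle\xi,e_i\rangle)$, where the sum is over all training images. We have
$$|h_y(t)-h_y(t')|\le h_y'(1)(|t|+|t'|)\,|t-t'|.$$
By (2) and Cauchy–Schwarz, $\Psi$ is therefore $C$-Lipschitz on unit vectors, and it changes uniformly by $o(1)$ when $E$ is replaced by $Z$. Together with (9) and (17), this gives
$$\Gamma(\mathcal S)=\frac1m\sum_j\Psi(\xi_j)+o(1),\qquad\Gamma(Q\mathcal S)=\frac1m\sum_{j\in J}\Psi(Q\xi_j)+o(1)=AH+o(1).$$
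Dropping the nonpositive terms with $i\notin I$ and applying (3), we get
$$H\sum_{i\in I}g_i\ell_i-\delta R\ge Hm-o(m).$$
Since $\sum_ig_i\ell_i\le\sum_i\ell_i\le m$, the remaining statements of (14) follow.

*Step 4 (Rounding).* By (14), (12) and Lemma 3, we have $\mathcal S\approx x^\circ_\iota$ for a map with $\sum_i|\ell_i-m_i|=o(m)$. By (11),
$$\sum_i(m_i-1)_+\le\sum_ib_i+o(m)=o(m).$$
Changing $o(m)$ values therefore makes $\iota$ injective. Since $\Delta\le o(m)$, the sum of $g_i$ over its image is within $o(m)$ of the largest possible sum.

If this sum is not maximal, exchange a used index for an unused one with larger $g_i$. The $g_i$ take finitely many fixed values, so each exchange gains at least a fixed amount, and $o(m)$ exchanges reach the maximum. Changing $o(m)$ values preserves $\mathcal S\approx x^\circ_\iota$. This proves Theorem 2. When $m\le|I_c|$, the final image lies in $I_c$, which proves Theorem 1. $\square$

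### A.6 Proof of Theorem 3 and Corollary 1

On the set $\{q\ge0:\sum_y\pi_yq_y=1\}$, define
$$F(q)=H\sum_y\pi_y(q_y^2-2Ag_yq_y).$$
The KKT conditions show that $q^*$ minimizes $F$, with
$$F(q^*)=-H\sum_y\pi_y(q_y^*)^2-2A\lambda H.$$
Since $m/n\to\infty$, we can choose multiplicities with $nm_i/m-q^*_{y_i}\to0$ uniformly in $i$. Proposition 2 then gives
$$\mathcal E(\xi)\le F(q^*)+o(1).\tag{18}$$
By (12) and $\|Z-E\|_{\rm op}\to0$, we also have $\mathrm{Leak}(\mathcal S)=\frac1m\sum_{i\in I_M}\ell_i+o(1)$.

For a lower bound, put $M_{i,p}=\frac nm\sum_j\tau_{ji}^p$. Bessel's inequality for the orthonormal tensors $e_i^{\otimes p}$ gives
$$\mathcal E(\xi)\ge\frac1n\sum_{i\in I}\sum_{p\ge2}\big(\gamma_{c,p}M_{i,p}^2-2A\gamma_{y_i,p}M_{i,p}\big).$$
Fix a feasible $q$ and let $U_y=Ah_y-q_yh_c$. Expand each $M_{i,p}^2$ around $q_{y_i}$, and keep the squared difference only for $p=2$. This yields
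$$\mathcal E(\xi)\ge\frac{\gamma_{c,2}}n\sum_{i\in I}\Big(\frac{n\ell_i}m-q_{y_i}\Big)^2-H\sum_y\pi_yq_y^2-\frac2m\sum_j\sum_{i\in I}U_{y_i}(\tau_{ji})-o(1).\tag{19}$$

**(a) Exact weights.** Take $q=q^*$. We claim that, for every $y$,
$$U_y(t)\le A\lambda\big(Ht^2-\delta t^2(1-t)\big).$$
If $g_{\max}\le\kappa^+\kappa^-$, then $U_c=A\lambda h_c$, while $U_y=Ah_y$ with $g_y\le\lambda<1$ for $y\ne c$. For Fourier features, $U_y=A\min(g_y,\lambda)h_c$. In both cases the claim follows from (3).

Combining (18) and (19) now gives
$$\frac{\gamma_{c,2}}n\sum_{i\in I}\Big(\frac{n\ell_i}m-q^*_{y_i}\Big)^2+\frac{2A\lambda}m\Big(H\Big(m-\sum_i\ell_i\Big)+\delta R\Big)\le o(1).$$
Since $\lambda\ge\kappa^+\kappa^->0$, Lemma 3 applies. It gives $\mathcal S\approx x^\circ_\iota$ with $\sum_i|\ell_i-m_i|=o(m)$. By Cauchy–Schwarz, the first term gives $\sum_i|\ell_i/m-q^*_{y_i}/n|\to0$. This proves (a).

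**(b) Leakage.** Write $\lambda_0=\kappa^+\kappa^-$, and take $q^0_y=\mathbf 1\{y=c\}/\alpha$ in (19). Since $A-1/\alpha=A\lambda_0$, we have $U_c=A\lambda_0h_c$ and $F(q^0)=-H/\alpha-2A\lambda_0H$. By (3),
$$\sum_j\sum_{i\in I}U_{y_i}(\tau_{ji})\le AH\Big(\lambda_0m+(g_{\max}-\lambda_0)\sum_{i\in I_M}\ell_i\Big).$$
Hence (18) and (19) give
$$2AH(g_{\max}-\lambda_0)\,\mathrm{Leak}(\mathcal S)\ge F(q^0)-F(q^*)-o(1).$$

The function $t\mapsto F(q^0+t(q^*-q^0))$ is quadratic. Its derivative at $t=1$ is nonpositive, and its derivative at $t=0$ is $-2AH\sum_{y\ne c}\pi_yq^*_y(g_y-\lambda_0)$. Its increment over $[0,1]$ is the mean of these two derivatives, so
$$F(q^0)-F(q^*)\ge AH\sum_{y\ne c}\pi_yq_y^*(g_y-\lambda_0).$$
Every summand is nonnegative, because $q^*_y>0$ implies $g_y>\lambda\ge\lambda_0$. Keeping those with $g_y=g_{\max}$ gives the bound in (b), which is positive since $\lambda<g_{\max}$. Parts (a) and (b) together prove the equivalence. $\square$

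*Proof of Corollary 1.* If $g\le\lambda_0$, then $q_y^*=0$ for all $y\ne c$. Otherwise (6) gives $\lambda=\alpha\lambda_0+(1-\alpha)g$. Using $A\alpha=1/(1-\lambda_0)$, we obtain
$$\sum_{y\ne c}\pi_yq_y^*=A(1-\alpha)\alpha(g-\lambda_0)=(1-\alpha)\frac{g-\lambda_0}{1-\lambda_0}.$$
The two claims follow from parts (a) and (b) of Theorem 3. $\square$

## B Related Work

**Distillation with Noisy Labels.** Anonymous (2027) introduces the loss (1), proves that its gradient is unbiased, and bounds the resulting error of a linear probe. Cheng et al. (2024) observe empirically that distillation suppresses some label noise, and Chen et al. (2026a) reweight samples explicitly within trajectory matching. Gligić & Farahi (2026) study distribution matching aimed at the clean component of a contaminated sample. Ramaswamy et al. (2016) estimate mixture proportions from the distance between a signed kernel mean and the set of probability embeddings. Our question concerns the nearest point itself and which training images it contains.

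**Minimizers and Memorization.** Chen et al. (2026b) and Logarajah et al. (2026) study stationary points and the optimization landscape of kernel mean matching with probability targets. The threshold in Theorem 3 has no counterpart there, since it comes from the surplus weight of a signed target. Carlini et al. (2022) dispute privacy claims for distribution matching, and Loo et al. (2024) connect distillation with the reconstruction of training images. Theorems 1–3 determine which images are reproduced under label noise and how they are altered.

**Sources of the Techniques.** Signal-plus-noise data with nearly orthogonal noise is a standard model in the study of benign overfitting (Chatterji & Long, 2021). Separating a dot-product kernel into low-degree terms and a nearly diagonal remainder follows El Karoui (2010). That higher powers single out individual orthogonal vectors is the principle behind orthogonal tensor decomposition (Anandkumar et al., 2014) and dense associative memory (Krotov & Hopfield, 2016). The weights in (6) are a classical water-filling solution.
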